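# Tensorization of the Accuracy–Robustness Trade-off in Regression and Classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the pseudo-Poincaré constant of an arbitrary product distribution up to absolute constants, for every $\ell_p$ adversary, radius, and dimension. The result makes the following intuition precise:

> *If the features are independent, the smoothest predictors need no interactions.*

Additive functions are nearly extremal in least squares regression, and their level sets are nearly extremal in classification. In particular, the constant tensorizes under $\ell_\infty$ perturbations, and additive signals admit additive predictors with nearly optimal adversarial risk. For i.i.d. features we obtain a formula that involves only one feature, and with it a necessary and sufficient condition for a dimension-free trade-off.

## 1 Introduction

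Suppose that a response $Y$ is predicted from $X=(X_1,\dots,X_d)$, and that an adversary may move $X$ anywhere in a set $N(X)$, typically a ball of radius $\epsilon$. Under the squared loss, a predictor $f$ has standard risk $R(f)=\mathbb E(f(X)-Y)^2$ and adversarial risk
$$R_\epsilon(f)=\mathbb E\sup_{y\in N(X)}(f(y)-Y)^2 .$$
Bahmani [Bah24] relates these risks to the *mean local sharpness*
$$L_\epsilon(f)=\mathbb E\sup_{y\in N(X)}|f(y)-f(X)|^2$$
and to a *pseudo-Poincaré constant*. For the class of all predictors, and up to normalization, the latter is the smallest $C$ such that
$$\operatorname{Var}f(X)\le C\,L_\epsilon(f)\qquad\text{for all }f .$$

This constant governs the trade-off in the following sense. Let $\kappa$ be the smallest number such that $\operatorname{Var}Y\le\kappa R_\epsilon(f)$ for all responses and predictors. Then
$$\max\{1,C\}\le\kappa\le(1+2\sqrt C)^2 .\tag{1}$$
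The upper bound follows from the triangle inequality and $L_\epsilon(f)\le4R_\epsilon(f)$. For the lower bound, take $f$ constant or $Y=f(X)$.

The classical Poincaré constant is useful in high dimensions largely because it tensorizes: the constant of a product is the largest constant of a factor. We ask what the corresponding rule is for $C$.

The classical proof does not apply. The Efron–Stein inequality bounds the variance by a sum of one-feature sharpness terms, and at a positive radius this sum is not controlled by $L_\epsilon(f)$. For the parity of $d$ bits that the adversary may flip, the sum is $d$ times larger.

### Related Work

On a finite graph, $1/C$ is the constant $\lambda_\infty$ of Bobkov, Houdré, and Tetali [BHT00], and $\ell_\infty$ perturbations correspond to strong products of graphs. Isoperimetry and concentration for $\ell_\infty$ enlargements in product spaces are studied in [Bob97, BH00]. Passing from sets to $\lambda_\infty$ through the Cheeger-type inequality of [BHT00] loses a square. Passing through a fixed Markov chain replaces $\lambda_\infty$ by its semidefinite relaxation, for which the guarantee of [LRV13] loses the logarithm of the degree. Our bound has neither loss.

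For Euclidean products, Bobkov and Houdré [BH97] show that the infinitesimal Cheeger constant tensorizes up to a constant factor. Gozlan, Roberto, and Samson [GRS15] show that dimension-free concentration is equivalent to the Poincaré inequality. Closest in spirit to our work, Alon, Boppana, and Spencer [ABS98] show that level sets of sums are asymptotically extremal for concentration in powers of a fixed finite metric space, at $\ell_1$ distances much larger than $\sqrt d$. For log-concave distributions, the analogous statement that linear functions nearly attain the Poincaré constant is the Kannan–Lovász–Simonovits conjecture; see [BKL26, BK26] for recent proofs. We know of no earlier result of this kind that covers all product distributions, radii, and dimensions.

In adversarial regression, precise trade-offs among linear predictors are derived in [JSH20, DS23], and minimax rates over smoothness classes in [PY25].

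### Contributions and Remarks

We show that additive predictors determine $1+C$ up to an absolute factor (Theorem 1), and we prove the counterpart for the $0/1$ loss (Theorem 2). The individual features may have arbitrary distributions. For $\ell_\infty$ perturbations, $\sqrt\kappa$ tensorizes up to an additive error of $4$ (Proposition 1). Section 3 treats regression with additive signals. Section 4 gives the one-feature formula and shows that each $p\ge2$ has its own class of distributions with a dimension-free trade-off.

The proofs use several known ideas. Adversaries that modify one coordinate at a time appear in [LLS89, EMM20]. Pricing the perturbation is the infimum convolution method of [Mau91]. The martingale tools are due to Garsia [Gar73] and Burkholder [Bur73], and the decoupling is that of tangent sequences [KW92]. The new step is Lemma 1: the value function of a sequential adversary, averaged over its remaining budget, is smooth in its last variable.

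The numerical constants are not optimized.

## 2 Problem Setup and the Main Results

The features $X_i\sim\mu_i$ are independent and take values in Polish spaces $\Omega_i$. The adversary is described by Borel costs $c_i:\Omega_i^2\to[0,\infty]$ with $c_i(\xi,\xi)=0$, through
$$N(x)=\Big\{y:\ \sum_i c_i(x_i,y_i)\le1\Big\}.$$
The cost $|\xi-y|^p/\epsilon^p$ gives the $\ell_p$ ball. Costs with values in $\{0,\infty\}$ give $\ell_\infty$ balls. The cost $\mathbf 1\{\xi\ne y\}/r$ allows $r$ features to be replaced.

Predictors are square-integrable Borel functions. Clipping does not increase $L_\epsilon$, so bounded predictors determine $C$. An *additive* predictor is $g(x)=\sum_ig_i(x_i)$ with bounded Borel $g_i$, and $C_{\rm add}$ is the pseudo-Poincaré constant of this class. We write $\operatorname{sd}$ for the standard deviation and $\|\cdot\|_2$ for the $L^2$ norm. The symbols $\lesssim$ and $\asymp$ hide absolute constants.

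For a price $t\ge0$, define
$$G_i^t[g_i](\xi)=\sup_{y:\,c_i(\xi,y)\le1}\big(|g_i(y)-g_i(\xi)|-t\,c_i(\xi,y)\big)\ \ge0 .$$
Every additive $g$ satisfies
$$\sup_{y\in N(x)}|g(y)-g(x)|\le t+\sum_iG_i^t[g_i](x_i).\tag{2}$$
Therefore
$$\sqrt{L_\epsilon(g)}\le Q(g):=\inf_{t\ge0}\Big(t+\Big\|\sum_iG_i^t[g_i](X_i)\Big\|_2\Big).$$

Let $\mathbb E_i$ denote integration over the features after the $i$th, and let $\delta_i=\mathbb E_i-\mathbb E_{i-1}$. A sequence $(\alpha_i)$ is *adapted* if $\alpha_i$ depends only on the first $i$ features. For such a sequence we write $\alpha_i'=\alpha_i(X_{<i},X_i')$, where $X'$ is an independent copy of $X$, and $\mathbb E'$ integrates over $X'$ only. To a predictor $f$ and a point $x$ we associate
$$T_xf(x')=\sum_i\delta_if(x_{<i},x_i').$$
This function is additive in $x'$. Orthogonality of martingale differences gives $\mathbb E\operatorname{Var}(T_Xf)=\operatorname{Var}f$, where the inner variance is over $X'$.

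We need two standard facts about bounded, nonnegative, adapted sequences. First, if $\mathbb E_i\sum_{j\ge i}\alpha_j\le\mathbb E_iZ$ for all $i$, then
$$\mathbb E\sum_i\alpha_i^2+\mathbb E\Big(Z-\sum_i\alpha_i\Big)^2\le\mathbb EZ^2 .\tag{3}$$
Indeed, $(\sum\alpha_i)^2+\sum\alpha_i^2=2\sum_i\alpha_i\sum_{j\ge i}\alpha_j$ has mean at most $2\mathbb E(Z\sum\alpha_i)$. In particular, $\|\sum\alpha_i\|_2\le2\|Z\|_2$. Second,
$$\mathbb E\Big(\sum_i\alpha_i'\Big)^2\le5\,\mathbb E\Big(\sum_i\alpha_i\Big)^2 .\tag{4}$$
To see this, note that $\mathbb E'(\sum\alpha_i')^2\le(\sum\mathbb E_{i-1}\alpha_i)^2+\sum\mathbb E_{i-1}\alpha_i^2$. Then apply (3), with the filtration shifted by one, to the sequence $\mathbb E_{i-1}\alpha_i$ and $Z=\sum\alpha_i$.

Now fix a bounded predictor $f$. Choose bounded Borel functions with $h(x)\le\inf_{N(x)}f$ and $H(x)\ge\sup_{N(x)}f$ everywhere, and with equality almost surely. Put
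$$W=H-h,\qquad \tau_i=\max_{0\le j\le i}\mathbb E_jW,\qquad\tau=\tau_d,\qquad e_i=\tau_i-\tau_{i-1}.$$

**Lemma 1.** *There is a bounded, nonnegative, adapted sequence $(a_i)$ satisfying*
$$\mathbb E_i\sum_{j\ge i}a_j\le\mathbb E_iW\tag{5}$$
*for which the following holds, with $F=h+\sum_ia_i$ and $\Gamma_i=a_i+2e_i$. For every $x$ there is an additive predictor $g^x$ such that, for every $i$ and $\mu_i$-almost every $\xi$,*
$$|g_i^x(\xi)-\delta_iF(x_{<i},\xi)|\le\Gamma_i(x_{<i},\xi),\qquad G_i^{2\tau(x)}[g_i^x](\xi)\le\Gamma_i(x_{<i},\xi).\tag{6}$$

*Proof.* For $\xi,z\in\Omega_i$ and $s\in[0,1]$, write $\xi\sim_sz$ if some $y$ has $c_i(\xi,y)\le s$ and $c_i(z,y)\le s$. For a budget $b\in[0,1]$, set $v_d(x,b)=h(x)$ and define recursively
$$u_i(x_{\le i},b)=\sup\{v_i(x_{<i},z,b-s):\ x_i\sim_sz,\ s\le b\},\qquad v_{i-1}(x_{<i},b)=\mathbb E\,u_i(x_{<i},X_i,b).$$
Partial suprema and integration preserve upper semianalytic functions [BS78, Propositions 7.47 and 7.48]. Hence these functions are universally measurable and the integrals are well defined.

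We claim that if $x_j\sim_{s_j}z_j$ for $j\le i$ and $b+\sum_{j\le i}s_j\le1$, then $v_i(z_{\le i},b)\le\mathbb E_iH(x_{\le i})$. For $i=d$, there is a point $y\in N(x)\cap N(z)$, so $h(z)\le f(y)\le H(x)$. The recursion carries the claim from $i$ to $i-1$. Since $\xi\sim_0\xi$, we obtain
$$\mathbb E_ih\le v_i\le u_i\le\mathbb E_iH .\tag{7}$$

Let $\bar u_i=\int_0^1u_i\,db$, $\bar v_i=\int_0^1v_i\,db$, and $a_i=\bar u_i-\bar v_i$. Because $\mathbb E_{j-1}\bar u_j=\bar v_{j-1}$, telescoping gives
$$\mathbb E_i\sum_{j\ge i}a_j=\bar u_i-\mathbb E_ih,\qquad\text{and so}\qquad\mathbb E_iF=\bar u_i+\sum_{j<i}a_j .\tag{8}$$
Together with (7), this proves (5).

Fix $x$ and $i$, suppress the argument $x_{<i}$, and write $W_i=\mathbb E_iW$. Suppose that $\xi\sim_sz$. For $b\le1-s$, the definition of $u_i$ gives $v_i(z,b)\le u_i(\xi,b+s)$. The claim gives $\mathbb E_ih(z)\le v_i(z,0)\le\mathbb E_iH(\xi)$. Hence, for $b>1-s$, (7) yields
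$$v_i(z,b)\le\mathbb E_ih(z)+W_i(z)\le\mathbb E_ih(\xi)+W_i(\xi)+W_i(z)\le u_i(\xi,b+s-1)+W_i(\xi)+W_i(z).$$
Integrating these two bounds over $b$, we get
$$\bar v_i(z)\le\bar u_i(\xi)+s\,\big(W_i(\xi)+W_i(z)\big).\tag{9}$$

Set $p^-=\bar v_i-e_i$, $p^+=\bar u_i+e_i$, and $t=2\tau(x)$. We have $W_i\le\tau_{i-1}+e_i$ and $\tau_{i-1}\le\tau(x)$, so (9) implies $p^-(z)\le p^+(\xi)+ts$. Taking $s=\max\{c_i(\xi,y),c_i(z,y)\}$ shows that, for every $y$,
$$\sup_{z:\,c_i(z,y)\le1}\big(p^-(z)-t\,c_i(z,y)\big)\le\inf_{\xi:\,c_i(\xi,y)\le1}\big(p^+(\xi)+t\,c_i(\xi,y)\big).$$

We choose a Borel function $\phi$ between the two sides as follows. Lower $p^-$ and raise $p^+$ on a $\mu_i$-null set so that both are bounded and Borel. For rational $q$, the set where the left side exceeds $q$ and the set where the right side is below $q$ are disjoint and analytic. By Lusin's separation theorem [Kec95, Theorem 14.7], some Borel set $B_q$ contains the first and misses the second. Let $\phi(y)=\sup\{q:y\in B_q\}$. Then, for almost every $\xi$ and all $y$ with $c_i(\xi,y)\le1$,
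$$p^-(\xi)-t\,c_i(\xi,y)\le\phi(y)\le p^+(\xi)+t\,c_i(\xi,y).\tag{10}$$

The function $\phi$ is bounded. Both $\phi(\xi)$ and $\bar u_i(\xi)$ lie in the interval $[p^-(\xi),p^+(\xi)]$, whose length is $\Gamma_i(\xi)$. Hence $|\phi-\bar u_i|\le\Gamma_i$ and $G_i^t[\phi]\le\Gamma_i$ almost everywhere. By (8), $\delta_iF-\bar u_i$ does not depend on $\xi$. Adding this constant to $\phi$ gives $g_i^x$. ∎

We never need $g^x$ to be measurable in $x$, since only the bounds in (6) will be integrated.

The first consequence of the lemma concerns the squared loss. With $G=G_i^1[g_i](X_i)$, define
$$\mathcal E_i(g_i)=\mathbb E(G+G^2),\qquad\Lambda=\sup\Big\{\sum_i\operatorname{Var}g_i(X_i):\ \sum_i\mathcal E_i(g_i)\le1\Big\}.$$

**Theorem 1.** *For all independent features and all costs,*
$$\Lambda/4\le C_{\rm add}\le C\lesssim1+\Lambda .$$
*In particular, $\kappa\asymp1+C\asymp1+C_{\rm add}\asymp1+\Lambda$.*

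*Proof.* If $\sum\mathcal E_i(g_i)\le1$, then independence gives $\|\sum G_i^1[g_i]\|_2\le1$. Thus $L_\epsilon(g)\le Q(g)^2\le4$, which proves the first inequality. The second is trivial.

For the third, assume $\Lambda<\infty$. Let $g$ be additive and $r>Q(g)$. Choose $t\le r$ with $\|\sum G_i^t[g_i]\|_2\le r$. Since $G_i^1[g_i/(2r)]\le G_i^t[g_i]/(2r)$, we have $\sum\mathcal E_i(g_i/(2r))\le3/4$. It follows that
$$\operatorname{sd}(g)\le2\sqrt\Lambda\,Q(g).$$

Apply Lemma 1 to a bounded $f$, and put
$$B=\Big(\sum_i\mathbb E_{i-1}\big(\delta_i(f-F)\big)^2\Big)^{1/2}+2\Big(\mathbb E'\Big(\sum_i\Gamma_i'\Big)^2\Big)^{1/2}+2\tau .$$
By (3) and (5), $\|H-F\|_2=\|W-\sum a_i\|_2\le\|W\|_2$. Hence $\|f-F\|_2$ and $\|\sum a_i\|_2$ are at most $2\|W\|_2$. Doob's inequality gives $\|\tau\|_2\le2\|W\|_2$, and so $\|\sum\Gamma_i\|_2\le6\|W\|_2$. Using (4), (6), and $\|W\|_2\le2\sqrt{L_\epsilon(f)}$, we conclude that
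$$\operatorname{sd}(T_xf-g^x)+Q(g^x)\le B(x),\qquad\|B\|_2\le66\sqrt{L_\epsilon(f)} .\tag{11}$$
Therefore $\operatorname{sd}(T_xf)\le\max\{1,2\sqrt\Lambda\}B(x)$. Squaring and integrating gives $C\le66^2\max\{1,4\Lambda\}$. ∎

The term $1$ cannot be dropped. For Bernoulli($q$) bits that may all be flipped, $C_{\rm add}\lesssim q$ in every dimension, whereas indicators of nearly balanced sets give $\liminf_dC\ge1/4$.

Independence cannot be dropped either. Let $X$ be uniform on two concentric circles of radii $1$ and $2$, with Euclidean perturbations of size $\epsilon<1/2$. The indicator of $\{\|x\|_2>3/2\}$ shows that $C=\infty$. Yet $C_{\rm add}<\infty$, because each marginal has a density bounded below on its support $[-2,2]$.

We turn to classification. For a Borel set $\mathcal S$, let $\partial\mathcal S$ be the set of $x$ for which $N(x)$ meets both $\mathcal S$ and its complement. These are the points outside both $\epsilon$-cores of [Bah24]. For binary classifiers under the $0/1$ loss, the pseudo-Poincaré constant is the smallest $C^{0/1}$ such that
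$$\min\{\mathbb P(\mathcal S),1-\mathbb P(\mathcal S)\}\le C^{0/1}\,\mathbb P(\partial\mathcal S)\qquad\text{for all }\mathcal S.$$
Let $C^{0/1}_{\rm add}$ be the same constant for the sets $\{g>0\}$ with $g$ additive.

**Theorem 2.** *For all independent features and all costs, $C^{0/1}_{\rm add}\le C^{0/1}\lesssim1+C^{0/1}_{\rm add}$.*

*Proof.* Assume $C^{0/1}_{\rm add}<\infty$, and put $\lambda=1/(1+C^{0/1}_{\rm add})$. Let $\psi(u)=\min\{u^2,1\}$ and $\Phi(u)=\min\{u^2,|u|\}$. We first record two facts about additive functions.

Let $g$ be additive with median $m$, let $V=\sup_{N(X)}g-\inf_{N(X)}g$, and let $q=\min\{1,|g(X)-m|\}$. Apply the definition of $C^{0/1}_{\rm add}$ to $\{g>m+r\}$ and $\{g<m-r\}$, and integrate against $2r\,dr$ over $(0,1)$. The levels whose boundary contains $X$ lie in an interval of length $V$ that contains $g(X)$. Hence
$$\mathbb Eq^2\le\mathbb E\Big(\frac{2V}\lambda\min\{1,q+V\}\Big)\le\frac12\mathbb Eq^2+4\,\mathbb E\Phi(V/\lambda),$$
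where the last step treats $V\ge\lambda$ and $V<\lambda$ separately. Thus
$$\mathbb E\psi(g-m)\le8\,\mathbb E\Phi(V/\lambda).\tag{12}$$

Next, let $T$ be a sum of independent variables, each confined to an interval of length one. Symmetrization and the bound $\cos u\le1-u^2/3$ on $[-1,1]$ give $|\mathbb Ee^{\mathrm iT}|\le e^{-\operatorname{Var}T/3}$. Since $1-\cos u\le2\psi(u)$, we get
$$\min\{\operatorname{Var}T,1\}\le8\inf_{m}\mathbb E\psi(T-m).\tag{13}$$

Now apply Lemma 1 to $f=\mathbf 1_{\mathcal S}$, and let $w=\mathbb EW=\mathbb P(\partial\mathcal S)$. We must show that $\min\{\mathbb P(\mathcal S),1-\mathbb P(\mathcal S)\}\lesssim w/\lambda$, so we may assume $2w\le\lambda$. Put $Z=f-F$ and $M=W+\sum a_i$. Then $|Z|\le M$, and $\mathbb EM\le2w$ by (5).

Let $\nu\ge1$ be the first $i$ with $\mathbb E_iM>\lambda$, with $\nu=d+1$ if there is none. Doob's inequality gives $\mathbb P(\nu\le d)\le2w/\lambda$. Define the adapted sequences
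$$\alpha_i=a_i+(|\delta_iZ|+2e_i)\mathbf 1\{\nu=i\},\qquad\beta_i=2e_i\mathbf 1\{\nu>i\},\qquad\zeta_i=\delta_iZ\,\mathbf 1\{\nu>i\}.$$
They obey the following bounds.

- On $\{\nu=i\}$ we have $|\delta_iZ|+2e_i\le4\mathbb E_iM$. Hence $\mathbb E\sum\alpha_i\le9w$.
- We have $\sum\beta_i\le2\min\{\tau,\lambda\}$. Since $\mathbb P(\tau>r)\le w/r$, we also have $\mathbb E\min\{\tau,\lambda\}^2\le2\lambda w$.
- Write $Z_i=\mathbb E_iZ$ and $Z_{d+1}=Z$. Then
$$\sum_i\zeta_i^2=2Z_{\nu-1}Z_\nu-Z_{\nu-1}^2-Z_0^2-2\sum_{i=1}^{\nu}Z_{i-1}(Z_i-Z_{i-1}).$$
The last sum has mean zero and $|Z_{\nu-1}|\le\lambda$. Hence $\mathbb E\sum\zeta_i^2\le4\lambda w$.

Set
$$U_1=\sum_i\alpha_i',\qquad U_2=\min\{\tau,\lambda\}+\sum_i\beta_i'+\Big|\sum_i(\zeta_i'-\mathbb E'\zeta_i')\Big|,\qquad U=U_1+U_2 .$$
The three bounds and (4) give $\mathbb EU_1\le9w$ and $\mathbb EU_2^2\lesssim\lambda w$. Since $\Phi(u+v)\le4u+4v^2$ for $u,v\ge0$, it follows that $\mathbb E\Phi(U/\lambda)\lesssim w/\lambda$.

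Fix a value of $X$ with $\nu>d$. Then $\tau\le\lambda$, and each path $(X_{<i},X_i')$ has $\nu\ge i$. Therefore $\Gamma_i'\le\alpha_i'+\beta_i'$ and $|(\delta_iZ)'-\zeta_i'|\le\alpha_i'$. By (2) and (6), almost surely in $X'$, the oscillation of $g^X$ over $N(X')$ is at most $4U$, and
$$\Big|T_Xf(X')-g^X(X')-\sum_i\mathbb E'\zeta_i'\Big|\le2U .$$
Let $s^2=\operatorname{Var}(T_Xf)=\sum_i\mathbb E_{i-1}(\delta_if)^2$. Apply (12) to $g^X$ and (13) to $T_Xf$. Using $\psi(u+v)\le2\psi(u)+2\psi(v)$ and $\psi(u)\le\Phi(u/\lambda)$, we obtain $\min\{s^2,1\}\lesssim\mathbb E'\Phi(U/\lambda)$. Integrating over $X$ and adding the event $\{\nu\le d\}$ gives
$$\mathbb E\min\{s^2,1\}\lesssim w/\lambda .$$

Finally, stop the martingale $\mathbb E_if$ just before its predictable quadratic variation exceeds $1$. Chebyshev's inequality gives
$$\min\{\mathbb P(\mathcal S),1-\mathbb P(\mathcal S)\}\le\mathbb P\big(|f-\mathbb Ef|\ge\tfrac12\big)\le\mathbb P(s>1)+4\,\mathbb E\min\{s^2,1\}\lesssim w/\lambda .\qquad∎$$

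For $\ell_\infty$ perturbations the budget plays no role, and the construction gives the optimal leading constant. Let $\kappa_i$ and $C_i$ denote the constants of the single feature $X_i$.

**Proposition 1.** *If all costs take values in $\{0,\infty\}$, then*
$$\max_i\sqrt{\kappa_i}\le\sqrt\kappa\le\max_i\sqrt{\kappa_i}+4,\qquad\max_i\sqrt{C_i}\le\sqrt C\le2\max_i\sqrt{C_i}+5 .$$

*Proof.* The lower bounds come from predictors of one feature. By (1), it suffices to prove the upper bound on $\kappa$. Clipping both $f$ and $Y$, we may assume that they are bounded. Let $\rho=\sqrt{R_\epsilon(f)}$, so that $\|Y-H\|_2\le\rho$ and $\|W\|_2\le2\rho$.

Here $\xi\sim_sz$ implies $\xi\sim_0z$. Thus (9) holds with $s=0$, and we can obtain (10) with $p^-=\bar v_i$, $p^+=\bar u_i$, and $t=0$. For fixed $x_{<i}$, the one-feature predictor $\phi$ then has adversarial risk at most $\mathbb E_{i-1}a_i^2/4$ for the response $\bar u_i-a_i/2$. Consequently, the variance of $\bar u_i$ in its last argument is at most $(\sqrt{\kappa_i}+1)^2\,\mathbb E_{i-1}a_i^2/4$.

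By (8), the means of these variances sum to $\operatorname{Var}F$. By (3), $\mathbb E\sum a_i^2\le4\rho^2$ and $\|H-F\|_2\le2\rho$. Therefore
$$\operatorname{sd}(Y)\le\operatorname{sd}(F)+\|H-F\|_2+\|Y-H\|_2\le\big(\max_i\sqrt{\kappa_i}+4\big)\rho .\qquad∎$$

For finite graphs with at least two vertices and uniform measures, indicators show that $C_i\ge2/9$. Hence strong products satisfy
$$\lambda_\infty(\mathsf G_1\boxtimes\dots\boxtimes\mathsf G_d)\asymp\min_i\lambda_\infty(\mathsf G_i),$$
regardless of the degrees and of the number of factors.

## 3 Least Squares Regression with Additive Signals

Theorem 1 concerns the response that is easiest to predict robustly. The estimate (11) also applies to a prescribed response. Suppose that $Y$ is square-integrable and that
$$\mathbb E(Y\mid X)=f_\star(X)=\sum_if_{\star,i}(X_i),$$
as in linear regression. Let $\sigma^2=R(f_\star)$ be the optimal standard risk. The noise may depend on $X$.

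**Proposition 2.** *For all independent features and all costs,*
$$\inf_fR_\epsilon(f)\ \asymp\inf_{g\ \rm additive}R_\epsilon(g)\ \asymp\ \sigma^2+\inf_{g\ \rm additive}\Big(\sum_i\operatorname{Var}(f_{\star,i}-g_i)+Q(g)^2\Big).$$

*Proof.* Let $J=\inf_g\big(\operatorname{sd}(f_\star-g)+Q(g)\big)$, with the infimum over additive $g$. Shifting $g$ to have the same mean as $f_\star$, the triangle inequality gives $\inf_g\sqrt{R_\epsilon(g)}\le\sigma+J$.

Conversely, $T_xf_\star=f_\star-\mathbb Ef_\star$ for every $x$. Hence $\mathbb E\operatorname{Var}(T_Xf-f_\star)=\operatorname{Var}(f-f_\star)$. For bounded $f$, (11) gives $J\le\operatorname{sd}(T_xf-f_\star)+B(x)$ for every $x$. Integrating, we get
$$J\le\operatorname{sd}(f-f_\star)+66\sqrt{L_\epsilon(f)} .$$
Clipping extends this to all predictors. Since $\sigma^2+\operatorname{Var}(f-f_\star)\le R_\epsilon(f)$ and $L_\epsilon(f)\le4R_\epsilon(f)$, we conclude that $\sigma+J\lesssim\sqrt{R_\epsilon(f)}$. ∎

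In [Bah24], robustness counts as compatible with accuracy when some predictor has $R_\epsilon(f)\lesssim\sigma^2$. Proposition 2 characterizes when this happens for an additive signal. Whenever a defense that uses the features jointly achieves this goal, so does one that transforms each feature separately and adds the results.

## 4 A Necessary and Sufficient Condition for a Dimension-Free Trade-off

Let the features now share a distribution $\mu$ and a cost $c$. We write $C^{(d)}$ for the constant of $d$ features and drop the index from $\mathcal E_i$.

**Theorem 3.** *Define*
$$K_d=\sup_g\frac{\operatorname{Var}_\mu g}{1/d+\mathcal E(g)},$$
*where $g$ ranges over bounded Borel functions of one feature. Then $K_d/16\le C^{(d)}\lesssim1+K_d$ for every $d$. In particular, $\sup_dC^{(d)}<\infty$ if and only if there is a finite $K$ such that*
$$\operatorname{Var}_\mu g\le K\,\mathcal E(g)\qquad\text{for all such }g.\tag{14}$$

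*Proof.* By Theorem 1, it suffices to show that $K_d/4\le\Lambda\le2K_d$. The upper bound follows by summing $\operatorname{Var}g_i\le K_d(1/d+\mathcal E(g_i))$ over $i$.

For the lower bound, fix $g$. If $\mathcal E(g)\le1$, use $g$ on $n=\min\{d,\lfloor1/\mathcal E(g)\rfloor\}$ features and zero on the rest. Then $\Lambda\ge n\operatorname{Var}g$, and $2n\ge(1/d+\mathcal E(g))^{-1}$.

If $\mathcal E(g)>1$, then $r=\|G^1[g]\|_2$ exceeds $1/2$, and so $\mathcal E(g/(2r))\le3/4$. Using $g/(2r)$ on one feature gives $\Lambda\ge\operatorname{Var}g/(4r^2)\ge\operatorname{Var}g/(4\mathcal E(g))$. ∎

For the Euclidean cost, apply (14) to $sg$, where $g$ is smooth with bounded derivatives, and let $s\to0$. This gives $\operatorname{Var}g\le\frac14K\epsilon^2\,\mathbb E\|\nabla g\|^2$. A dimension-free trade-off therefore forces the classical Poincaré inequality, in line with [GRS15]. The next example shows that this fails for every $p>2$.

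**Proposition 3.** *Let $\mu$ have density $\frac\beta2|\xi|^{\beta-1}$ on $[-1,1]$, with $\beta>2$. For $\ell_p$ perturbations of size $\epsilon\in(0,1]$, with $2\le p<\infty$,*
$$C^{(d)}\asymp\epsilon^{-\beta}\,(1+d\epsilon^\beta)^{\frac{(\beta-p)_+}{\beta+p}} .$$
*Here and in the proof, the implied constants depend only on $p$ and $\beta$.*

*Proof.* Let $D=d\epsilon^\beta$ and $\theta=\min\{1,2p/(p+\beta)\}$. By Theorem 3, it suffices to show that $K_d\asymp\epsilon^{-\beta}(1+D^{1-\theta})$.

For the lower bound, take $g=s\mathbf 1\{\xi>0\}$. Its variance is $s^2/4$, and
$$G^1[g](\xi)\le s\,\mathbf 1\{|\xi|\le\epsilon\min(1,s^{1/p})\}.$$
Letting $s\to\infty$ gives $K_d\ge\epsilon^{-\beta}/4$. If $p<\beta$ and $D\ge1$, the choice $s=D^{-p/(p+\beta)}$ gives $\mathcal E(g)\le2/d$, and hence $K_d\ge\epsilon^{-\beta}D^{1-\theta}/12$.

For the upper bound, fix $g$ and put $G=G^1[g]$. Divide $[0,1]$ into $\lceil1/\epsilon\rceil$ consecutive closed intervals $J_k$ of equal length. Then $\mu(J_k)\asymp\epsilon^\beta k^{\beta-1}$. Let $b_k$ be the $\mu$-average of $G$ over $J_k$, so that $\sum_k\mu(J_k)(b_k+b_k^2)\le\mathcal E(g)$.

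Split $J_k$ into $n$ closed intervals of equal mass, with lengths $\ell_1,\dots,\ell_n\le\epsilon$. Each of them contains a point at which $G$ is at most its average over that interval. Comparing $g$ with its values at these points gives
$$\operatorname{osc}_{J_k}g\le2nb_k+2\sum_j(\ell_j/\epsilon)^p .$$
For $k\ge2$ we have $\ell_j\lesssim\epsilon/n$, so the last sum is $\lesssim1/n$. For $k=1$ we have $\ell_j\le\epsilon n^{-1/\beta}j^{1/\beta-1}$. Since $p(1-1/\beta)>1$, the sum is then $\lesssim n^{-p/\beta}$. Optimizing over $n$ yields
$$(\operatorname{osc}_{J_k}g)^2\lesssim b_k^2+b_k\quad(k\ge2),\qquad(\operatorname{osc}_{J_1}g)^2\lesssim b_1^2+b_1^\theta .$$

Because $\beta>2$, we have $\sum_k1/\mu(J_k)\lesssim\epsilon^{-\beta}$. Let $u=\epsilon^{-\beta}\mathcal E(g)$. The Cauchy–Schwarz inequality, together with the same argument on $[-1,0]$, gives
$$\operatorname{Var}g\le(\operatorname{osc}_{[-1,1]}g)^2\lesssim u+u^\theta\le(1+D^{1-\theta})(1/D+u).$$
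Since $1/D+u=\epsilon^{-\beta}(1/d+\mathcal E(g))$, the proof is complete. ∎

These features have an infinite Poincaré constant, as a narrow ramp at the origin shows. Nevertheless, their trade-off is dimension-free exactly when $p\ge\beta$. For $p<\beta$, functions of one feature have constant of order $\epsilon^{-\beta}$, and linear functions have constant at most $\epsilon^{-2}$. Thus neither class can replace the additive functions in Theorem 1.

Finally, we compare Theorem 3 with the Efron–Stein bound on Cartesian powers. Let $\mathsf G$ be a connected graph on $n\ge2$ vertices with the uniform measure. Give cost $1$ to its edges and infinite cost to all other pairs of distinct vertices. Then $C^{(d)}=1/\lambda_\infty(\mathsf G^{\square d})$.

Let $v\ge2/9$ be the spread constant of [ABS98], that is, the largest variance of a $1$-Lipschitz function on $\mathsf G$. Such functions have $\mathcal E(g)=0$, so $K_d\ge vd$. Every $g$ is $(1+\sqrt{n\mathcal E(g)})$-Lipschitz, so $K_d\le2vd$ once $d\ge n$. Therefore
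$$\lambda_\infty(\mathsf G^{\square d})\asymp\frac1{vd}\qquad\text{for all }d\ge n .$$
The Efron–Stein inequality gives only $\lambda_\infty(\mathsf G^{\square d})\ge\lambda_\infty(\mathsf G)/d$. For two equal cliques joined by an edge, that bound is too small by a factor of order $n$.
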